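\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sh}{sh}
\newcommand{\CCC}{\mathcal C}
\newcommand{\AAA}{\mathcal A}
\newcommand{\SSS}{\mathcal S}
\newcommand{\TTT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Lotteries Beat the Factor 2 in Max-Loss Non-Centroid Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-loss non-centroid clustering the core can be empty, and the best known guarantee in general metric spaces is the $2$-core. We prove that randomization does better. There is an absolute constant $c>0$ such that, for every metric space and every $k$, some lottery over $k$-clusterings is in the $(2-c)$-core with respect to expected losses. Neither the number of clusters nor the coalition size $n/k$ is relaxed. The same approach gives two deterministic results. For $k=2$ the exact core is never empty, so the known counterexamples for $k\ge3$ use the fewest possible clusters. For asymmetric distances, the optimal factor is exactly $2$ for every $k\ge4$.
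\end{abstract}

\section{Introduction}

Proportional fairness entitles any $n/k$ out of $n$ agents to one of $k$ clusters. \citet{CFLM19} introduced this principle for clusterings with centers. \citet{CMS24} carried it over to \emph{non-centroid} clustering, where agents care about who shares their cluster. Under the \emph{max-loss} objective, an agent judges a cluster by its farthest member. A clustering is in the \emph{$\alpha$-core} if no $n/k$ agents can all improve by a factor greater than $\alpha$ by forming a cluster of their own.

\citet{CMS24} showed that a greedy algorithm always reaches the $2$-core, and that the exact core is nonempty on the line. \citet{CSY25} gave constant factors for losses that also involve a center. On the negative side, \citet{BDKP25} constructed, for each $k\ge3$, instances whose $\alpha$-core is empty for all $\alpha<2^{1/5}$. They left the following problem open.

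\begin{question}[\citealp{BDKP25}]\label{q:main}
Can a factor smaller than $2$ always be guaranteed?
\end{question}

Our main result is that it can, if the clustering may be drawn at random. A lottery over $k$-clusterings is in the \emph{ex-ante $\alpha$-core} if every coalition $S$ of at least $n/k$ agents has a member whose expected loss is at most $\alpha$ times its loss in $S$.

\begin{theorem}\label{thm:lottery}
There is an absolute constant $c>0$ such that, for every metric space with $n$ agents and every $k\le n$, some lottery over $k$-clusterings is in the ex-ante $(2-c)$-core under the max-loss objective.
\end{theorem}

To our knowledge, this is the first guarantee below $2$ that holds in all metric spaces. The result is qualitative: our proof gives $c=10^{-432}$ and no efficient algorithm. For deterministic clusterings with $k\ge3$, Question~\ref{q:main} remains open.

One cannot simply mix stable clusterings, because a coalition may be held back by a different member in each of them. We therefore start from an exactly stable \emph{fractional} clustering, which fixes one such member for every coalition, and round it. For two clusters the rounding loses nothing.

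\begin{theorem}\label{thm:two}
For $k=2$, the core under the max-loss objective is always nonempty. This requires neither symmetry nor the triangle inequality.
\end{theorem}

The construction of \citet{BDKP25} applies whenever $k\ge3$ and $n/k\ge3$ is an integer. If $n=2k$, repeatedly pairing the two closest remaining agents gives a core clustering. So, when $k$ divides $n$, every metric instance has a nonempty core if and only if $k\le2$ or $n/k\le2$.

Our last result shows that a deterministic improvement on $2$ would have to use symmetry. A \emph{directed metric} satisfies the triangle inequality but need not be symmetric.

\begin{theorem}\label{thm:directed}
In every directed metric, some $k$-clustering is in the $2$-core under the max-loss objective. For every $k\ge4$, there is a directed metric whose $\alpha$-core is empty for all $\alpha<2$.
\end{theorem}

The proof of Theorem~\ref{thm:directed} is in Appendix~\ref{app:directed}.

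The closest work in technique is that of \citet{CDO26}. For centroid clustering in which every agent is a feasible center, they obtain a fractional core solution from the theorem of \citet{Scarf67} and round it greedily, losing a factor of $2$. We adapt this plan to partitions, and the main work is to round with a smaller loss. \citet{HLPST19} use lotteries to improve every client's expected distance in $k$-center problems. There, a client benefits as soon as a nearby center opens. Here, an agent benefits only if \emph{all} distant agents leave its cluster, and those agents must be placed elsewhere.

\paragraph{Notation.}
Let $(N,d)$ be a pseudometric space of $n\ge k$ agents. A $k$-clustering $\CCC$ partitions $N$ into $k$ nonempty clusters. For $i\in S\subseteq N$, put $\loss_i(S)=\max_{j\in S}d(i,j)$. For a family $\AAA$ of possibly overlapping sets and an agent $i$ that it covers, put
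\[
\loss_i(\AAA)=\min\{\loss_i(A): i\in A\in\AAA\}.
\]
A random $k$-clustering $\CCC$ is in the ex-ante $\alpha$-core if every $S\subseteq N$ with $|S|\ge n/k$ contains an agent $i$ with $\mathbb E[\loss_i(\CCC)]\le\alpha\loss_i(S)$. For deterministic $\CCC$ this defines the $\alpha$-core, and the core is the $1$-core.

\section{Proof of Theorem~\ref{thm:lottery}}

\subsection*{A fractional solution}

Suppose that each agent $i$ in a set $V\subseteq N$ has a \emph{tolerance} $r_i\ge0$. Call $T\subseteq V$ \emph{acceptable} if $\loss_i(T)\le r_i$ for all $i\in T$. A \emph{fractional cover} of $V'\subseteq V$ puts nonnegative mass on the acceptable subsets of $V'$ so that the sets containing any given agent of $V'$ have total mass at least $1$. Let $\mu(V')$ be the least total mass of such a cover.

\begin{lemma}\label{lem:scarf}
There are a set $V\subseteq N$ and tolerances $(r_i)_{i\in V}$ such that
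\begin{itemize}
\item[(i)] every $S\subseteq N$ with $|S|\ge n/k$ contains an agent $i\in V$ with $r_i\le\loss_i(S)$, and
\item[(ii)] $\mu(V)\le k$, with strict inequality if $V\ne N$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following theorem of \citet{AF03}. Suppose each vertex of a finite hypergraph linearly orders the edges containing it. Then there are masses $x_T\ge0$ on the edges such that the edges at each vertex have total mass at most $1$, and every edge $S$ contains a vertex at which the edges ranked at least as high as $S$ have total mass exactly $1$.

Take as edges all subsets of $N$ of size $\tau=\lceil n/k\rceil$. Each agent prefers smaller loss and breaks ties arbitrarily. Let $V$ consist of the agents whose edges have total mass $1$, and put $r_i=\max\{\loss_i(T):i\in T,\ x_T>0\}$ for $i\in V$.

For (i), apply the theorem's conclusion to a subset $S'\subseteq S$ of size $\tau$. It gives $i\in S'\cap V$ with $r_i\le\loss_i(S')\le\loss_i(S)$. For (ii), the sets $T\cap V$ with masses $x_T>0$ form a fractional cover of $V$. Summing over all agents gives $\tau\sum_Tx_T\le n$, strictly if $V\neq N$.
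\end{proof}

Any family $\AAA$ of at most $\mu(V)$ subsets of $V$ that covers $V$ yields a $k$-clustering $\CCC$ with
\begin{equation}\label{eq:partition}
\loss_i(\CCC)\le\loss_i(\AAA)\qquad\text{for all }i\in V.
\end{equation}
Indeed, keep each agent only in its best set, and add $N\setminus V$ as a cluster if it is nonempty. By (ii) there are at most $k$ clusters. Then split clusters until there are exactly $k$. No step increases a loss. Neither Lemma~\ref{lem:scarf} nor \eqref{eq:partition} uses symmetry or the triangle inequality.

Subsets of acceptable sets are acceptable. Hence $\mu$ is monotone, and $V$ has an optimal fractional cover in which every agent has mass exactly $1$. Fix one, and call its sets of positive mass \emph{support sets}. Two agents are \emph{neighbors} if some support set contains both; every agent is its own neighbor. The \emph{star} $\Gamma(i)$ is the set of neighbors of $i$, and $\Gamma(Y)=\bigcup_{i\in Y}\Gamma(i)$. Neighbors satisfy $d(i,j)\le\min\{r_i,r_j\}$, so $\Gamma(i)$ has diameter at most $2r_i$. A set is \emph{independent} if no two distinct members are neighbors.

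A family $\AAA$ of subsets of $V$ is \emph{affordable} if
\[
|\AAA|+\mu\Bigl(V\setminus\bigcup\AAA\Bigr)\le\mu(V).
\]
The stars of an independent set $Y$ form an affordable family. This is because the support sets meeting $Y$ have total mass $|Y|$ and lie inside $\Gamma(Y)$, so the other support sets suffice to cover $V\setminus\Gamma(Y)$.

\subsection*{Reduction to one rounding step}

Fix the constants
\[
\beta=10^{-6},\qquad D=10^{20},\qquad \eps=10^{-72},\qquad c=\eps^6 .
\]
Given positive tolerances and positive \emph{weights} $\pi_i$, write $\pi(A)=\sum_{i\in A}\pi_i$ and define
\[
\val(\AAA)=\sum_{i\in\bigcup\AAA}\pi_i\Bigl(2-c-\frac{\loss_i(\AAA)}{r_i}\Bigr).
\]

\begin{proposition}\label{prop:step}
For every nonempty $V\subseteq N$ with positive tolerances and weights, some affordable family $\AAA$ covers at least one agent and has $\val(\AAA)\ge0$.
\end{proposition}

This implies Theorem~\ref{thm:lottery} as follows. Take $V$ and $r$ from Lemma~\ref{lem:scarf}. First choose the stars of a maximal independent set among the agents of tolerance $0$. They are affordable, have diameter $0$, and cover all such agents. Let $V'$ be the set of agents still uncovered.

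For any positive weights on $V'$, apply Proposition~\ref{prop:step} repeatedly to the uncovered agents. This gives a family $\AAA$ of at most $\mu(V')$ sets that covers $V'$ and satisfies
\[
\sum_{i\in V'}\pi_i\,\frac{\loss_i(\AAA)}{r_i}\le(2-c)\,\pi(V').
\]
There are finitely many families, so such a family also exists for all nonnegative weights. By the minimax theorem, some distribution over these families has $\mathbb E[\loss_i(\AAA)]\le(2-c)r_i$ for all $i\in V'$ simultaneously. Now add the stars of diameter $0$ and apply \eqref{eq:partition} and Lemma~\ref{lem:scarf}(i).

\subsection*{The structure of a counterexample}

Suppose that Proposition~\ref{prop:step} fails, so that every affordable family covering at least one agent has negative value. By testing families of stars, we first show that most of the relevant weight lies on agents with a simple neighborhood structure. We then use this structure to construct a family of positive value.

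\paragraph{Choosing a scale.}
Let $f(t)=\pi(\{i:r_i<t\})$. Let $s$ be the least number $3^m$, $m\in\mathbb Z$, with $f(s)>0$ and $f(9s)\le2f(s)$. Minimality gives $f(s/9)\le f(s)/2$, and so $f(s)-f(s/9)\ge f(9s)/4$. After rescaling distances, tolerances and weights, we may assume that
\begin{equation}\label{eq:scale}
\pi(\{i:r_i<81\})=1,\qquad \pi(\{i:1\le r_i<9\})\ge\tfrac14 .
\end{equation}
An agent with $r_i\ge81$ and loss at most $123$ contributes at least $0.4\,\pi_i$ to the value of a family.

For an offset $\theta\in[0,\eps)$, the points $e^{\theta+m\eps}$, $m\in\mathbb Z$, cut the positive reals into \emph{windows}. The points $e^{\theta+m\eps^3}$ cut the windows into \emph{slices}. All these intervals include their lower endpoint only, and an agent belongs to the window and slice containing its tolerance.

An agent with $r_i<81$ is \emph{marginal} if $r_i$ is less than $e^{\eps^2}$ times the lower endpoint of its window, or less than $e^{\eps^4}$ times the lower endpoint of its slice. For uniformly random $\theta$ this has probability at most $2\eps$. Fix $\theta$ so that the marginal agents have total weight at most $2\eps$. Choose window endpoints
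\[
a\in(0.99,1],\qquad h\in(19,20],\qquad b\in(60,61],
\]
and put $B=\{i:a\le r_i<b\}$. The interval $[a,b)$ consists of at most $5/\eps^3$ slices.

\paragraph{Testing families of stars.}
Scan the agents with $r_i<b$ in order of nondecreasing tolerance, and keep an agent if none of its neighbors has been kept. This gives an independent set $I$. Every scanned agent $u$ has a neighbor in $I$ of tolerance at most $r_u$. Write $I_t=\{i\in I:r_i<t\}$. An agent of $B$ is \emph{fresh} if it has no neighbor in $I_t$, where $t$ is the lower endpoint of its slice.

\begin{claim}\label{cl:fresh}
The agents of $B$ that are neither fresh nor marginal have total weight at most $\eps^2$.
\end{claim}

\begin{proof}
Under the stars of $I$, every covered agent $u$ has loss at most $2\min\{r_u,b\}$. The agents in the claim have loss at most $2e^{-\eps^4}r_u\le(2-\eps^4)r_u$. If their weight is $w$, the family therefore has value at least $\eps^4w-c$. This value is negative.
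\end{proof}

The \emph{shadow} $\sh(Y)$ of a set $Y\subseteq B$ consists of the non-marginal agents that are neighbors of some $y\in Y$ and lie in a higher window than that $y$.

\begin{claim}\label{cl:shadow}
If $Y$ is a set of fresh agents whose restriction to each window is independent, then $\pi(\sh(Y))\le8\eps$.
\end{claim}

\begin{proof}
Consider a slice with lower endpoint $t$. Let $w_t$ be the weight of all agents in it, and let $Y_t$ be the part of $Y$ in it. Assume $Y_t\ne\emptyset$. By freshness $I_t\cup Y_t$ is independent, so its stars are affordable. They have diameter at most $2te^{\eps^3}\le2b$.

Under these stars, a covered agent $u$ outside the slice has loss at most $2r_u$. One inside the slice has loss at most $(2+3\eps^3)r_u$. An agent $u\in\sh(Y_t)$ is not marginal, so its loss is at most $2e^{-\eps^2}r_u\le(2-\eps^2)r_u$. Since the value is negative,
\[
\eps^2\,\pi(\sh(Y_t))\le3\eps^3w_t+c .
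\]
Summing over at most $5/\eps^3$ slices gives $\eps^2\,\pi(\sh(Y))\le8\eps^3$.
\end{proof}

\paragraph{Choosing new stars.}
Go through the windows $W\subseteq[a,b)$ in increasing order, and make the following definitions.
\begin{itemize}
\item $F_W$ is the set of fresh, non-marginal agents in $W$ that are neither neighbors of, nor tied to, a member of $J_{W'}$ for an earlier window $W'$.
\item $J_W$ is an independent subset of $F_W$ of maximum cardinality.
\item An agent of $F_W$ with exactly one neighbor in $J_W$ is \emph{single}, and that neighbor is its \emph{home}. Every other agent of $F_W$ has at least two neighbors in $J_W$. It is \emph{double}, and we fix two of these neighbors as its homes.
\item For $i\in J_W$, the set $Q_i$ consists of the single agents with home $i$. It contains $i$.
\item An agent $i\in J_W$ is \emph{sparse} if at most $D$ members of $J_W$, including $i$, lie within distance $3b$ of it. An agent $u$ in a higher window is \emph{tied} to $i$ if $i$ is sparse and $\pi(\Gamma(u)\cap Q_i)>\pi(Q_i)/(2D)$.
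\end{itemize}
Any two members of $Q_i$ are neighbors, since otherwise they could replace $i$ in $J_W$ to give a larger independent set. In particular, $Q_i$ is acceptable.

Put $F=\bigcup_WF_W$ and $J=\bigcup_WJ_W$. No agent of $F$ has a neighbor in $I_a$, and $I_a\cup J$ is independent. Define the set of exceptional agents
\[
X=(B\setminus F)\cup\{u\in\Gamma(J):r_u\ge b\}.
\]

\begin{claim}\label{cl:exceptional}
$\pi(X)\le17D^2\eps$.
\end{claim}

\begin{proof}
In each window, greedily color the sparse agents with $D$ colors so that agents of the same color are more than $3b$ apart. Fix a color. For each $i$ of that color, draw one member of $Q_i$ with probability proportional to its weight. If two agents drawn in the same window were neighbors, their homes would be within distance $3b$. So Claim~\ref{cl:shadow} applies to the drawn set, whatever the outcome.

A non-marginal agent tied to some $i$ of this color lies in the shadow of the drawn set with probability greater than $1/(2D)$. Such agents thus have weight at most $16D\eps$, and at most $16D^2\eps$ over all colors. Every other member of $X$ is marginal, is counted in Claim~\ref{cl:fresh}, or lies in $\sh(J)$. These agents add at most $2\eps+\eps^2+8\eps$.
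\end{proof}

\subsection*{A family of positive value}

Given a family $\AAA$, call a covered agent $u$ \emph{served} if $\loss_u(\AAA)\le2e^{\eps}\min\{r_u,b\}$, and \emph{harmed} otherwise. Call it \emph{satisfied} if $u\in F$ and $\loss_u(\AAA)\le r_u$.

Every family below contains the stars of $I_a$. These serve every agent of $\Gamma(I_a)$, which includes all agents with $r_u<a$. Consequently, all agents of $\Gamma(I_a\cup J)$ outside $F\cup X$ are served. An agent of $F$ is served by any subset of the star of one of its homes that contains it.

All sets used below have diameter at most $14b$, so a harmed agent has loss less than $1000\,r_u$. A served agent contributes at least $-4\eps\pi_u$ to the value if $r_u<81$, and a positive amount otherwise. A satisfied agent contributes at least $(1-c)\pi_u$. By Claim~\ref{cl:exceptional}, we have $1000\,\pi(X)+4\eps<10^{-27}$. Hence
\begin{equation}\label{eq:account}
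\val(\AAA)\ \ge\ \pi(\text{satisfied agents})-1000\,\pi(\text{harmed agents outside }X)-10^{-27}.
\end{equation}

Call $i\in J$ \emph{crowded} if more than $D$ members of $J$, including $i$, lie within distance $3b$ of it. A member of $J$ that is not crowded is sparse. In each of three cases we construct a possibly random affordable family of positive expected value, which is a contradiction.

\paragraph{Case 1: The single agents with a crowded home have weight at least $\beta$.}

Start with the stars of $I_a\cup J$. Let $Z$ be a maximal set of crowded agents with pairwise distances greater than $6b$. The \emph{load} of $i\in J$ is the weight of the agents that have $i$ as a home. The loads sum to at most $2$.

For each $z\in Z$, \emph{sacrifice} a member of $J$ of least load within distance $3b$ of $z$. These balls are disjoint and each contains more than $D$ members of $J$, so the sacrificed load is at most $2/D$. Replace the star of the agent sacrificed for $z$ by
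\[
G_z=\bigcup\{\Gamma(i):i\in J,\ d(i,z)\le6b\}.
\]
This set contains the replaced star and has diameter at most $14b$. By maximality of $Z$, the star of every crowded agent lies in some $G_z$.

Next, for each crowded $i$ that was not sacrificed, independently replace $\Gamma(i)$ by $Q_i$ with probability $q=\beta/2000$. The family covers the same agents as before with no more sets, so it is affordable.

If $\Gamma(i)$ is replaced by $Q_i$, all of $Q_i$ is satisfied. An agent outside $X$ can be harmed only if one of its homes was sacrificed, or if it is double and the stars of both its homes were randomly replaced. By \eqref{eq:account}, the expected value is at least
\[
q\Bigl(\beta-\frac2D\Bigr)-1000\Bigl(\frac2D+q^2\Bigr)-10^{-27}
\ \ge\ \frac{\beta^2}{4000}-\frac{2002}{D}-10^{-27}\ >\ 0 .
\]

\paragraph{Case 2: The single agents with tolerance below $h$ and an uncrowded home have weight at least $\beta$.}

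Color the uncrowded members of $J$ of tolerance below $h$ with $D$ colors, so that agents of the same color are more than $3b$ apart. Some color class $K$ satisfies $\sum_{i\in K}\pi(Q_i)\ge\beta/D$.

For $i\in K$, let $Q_i'$ consist of the members of $Q_i$ with no neighbor in $J\setminus\{i\}$. It contains $i$. Suppose that $j\in J\setminus\{i\}$ has a neighbor in $Q_i$. By construction, $j$ lies in a higher window than $i$ and is not tied to $i$. Also $d(i,j)\le2b$, so there are at most $D$ such agents $j$. Therefore $\pi(Q_i')\ge\pi(Q_i)/2$.

Start with the stars of $I_a\cup J$, and for each $i\in K$ replace $\Gamma(i)$ by
\[
A_i=\bigcap_{u\in Q_i'}\Gamma(u).
\]
Then $Q_i\subseteq A_i\subseteq\Gamma(i)$, and all of $Q_i'$ is satisfied. The two homes of a double agent are within distance $2b$, so at most one of them is in $K$. Thus all of $F$ is served.

Shrinking the stars may leave agents uncovered, and we have to pay for them. We do so by a fractional analogue of vertex folding from independent set algorithms. For $i\in K$, let $\TTT_i$ be the collection of support sets meeting $Q_i'$, and let $m_i\ge1$ be its total mass. These collections are pairwise disjoint, because the members of $K$ are more than $3b$ apart. None of their sets meets $I_a\cup(J\setminus K)$.

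Let $P_i$ be the set of uncovered agents that occur in $\TTT_i$. Its diameter is at most $3h<b$. Each $p\in P_i$ lies outside $A_i$, so some $u\in Q_i'$ is not a neighbor of $p$. The support sets containing $u$ have mass $1$, belong to $\TTT_i$, and miss $p$. Hence $p$ receives mass at most $m_i-1$ from $\TTT_i$.

Now delete the support sets meeting $I_a\cup(J\setminus K)$, whose members are all covered. Replace each collection $\TTT_i$ by the one set $P_i$, with mass $m_i-1$. Restrict all other sets to the uncovered agents. The total mass has dropped by $|I_a\cup J|$, and every uncovered agent still has mass at least $1$. Each remaining set $T$ satisfies $\loss_u(T)\le\max\{r_u,b\}$ for all $u\in T$.

While some uncovered agent $u$ has $r_u<b$, add to our family the union of the remaining sets that contain $u$. Delete these sets, and restrict the others to the agents still uncovered. Each such step adds one set of diameter at most $2b$ and removes mass at least $1$, and agents that stay uncovered lose no mass. At the end all uncovered agents have tolerance at least $b$, so the remaining sets are acceptable. The resulting family is therefore affordable.

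The agents covered in these last steps lie in $X$ or have tolerance at least $b$. So nobody outside $X$ is harmed, and by \eqref{eq:account} the value is at least $\beta/(2D)-10^{-27}>0$.

\paragraph{Case 3: Neither of the above holds.}

Now the single agents of tolerance below $h$ have weight less than $2\beta$. Let $U$ be the set of double agents of tolerance below $9$. By \eqref{eq:scale},
\[
\pi(U)\ge\tfrac14-\pi(X)-2\beta\ge\tfrac15 .
\]
Put $J'=\{i\in J:r_i<h\}$, and start with the stars of $I_a\cup J'$. The members of $F$ that they cover are exactly those of tolerance below $h$, and all of these are served.

Let $J_U=J'\cap\Gamma(U)$ and $m=|J_U|\ge2$. Let $\SSS$ be the collection of support sets meeting $U$, and let $y$ be its total mass. A \emph{sample} is a set drawn from $\SSS$ with probability proportional to its mass; all samples are independent. A sample is acceptable and has diameter at most $18$, so it serves all its members. It contains, and hence satisfies, any given $u\in U$ with probability $1/y$.

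\begin{itemize}
\item \emph{Suppose that $y\ge4m$.}
For each $i\in J_U$, add the set $\Gamma(U\cap\Gamma(i))$. These $m$ sets cover every set of $\SSS$. They have diameter at most $36<2h$, so they serve their members of tolerance at least $h$. Then add $\lfloor y-2m\rfloor\ge y/4$ samples.

The support sets meeting $I_a\cup J'\cup U$ are fully covered, and their mass is at least $|I_a\cup J'|+y-m$. This is at least the size of our family, which is thus affordable. Nobody outside $X$ is harmed. Each $u\in U$ is satisfied with probability at least $1-e^{-1/4}>1/5$. By \eqref{eq:account}, the expected value is at least $1/25-10^{-27}>0$.

\item \emph{Suppose that $y<4m$.}
Join two members of $J_U$ by an edge if they have a common neighbor in $U$. Their distance is then at most $18$. Every agent of $U$ has two homes in $J_U$, so this graph has no isolated vertex. It therefore has a spanning forest whose components have at least two vertices and graph diameter at most $2$. Pairing vertices within these components gives at least $m/3$ disjoint pairs, each at distance at most $36$.

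For each pair, independently with probability $\beta$, replace its two stars by their union and one sample. The number of sets does not grow and no agent becomes uncovered, so the family is affordable. Each $u\in U$ is satisfied with probability at least
\[
1-(1-\beta/y)^{m/3}\ge1-e^{-\beta/12}\ge\beta/13 .
\]
Outside $X$, only agents of $F$ with tolerance below $h$ can be harmed. A single agent is harmed with probability at most $\beta$. If the two homes of a double agent $u$ form a pair, then its loss in the union of their stars is at most $r_u+e^{\eps}r_u$, so it is always served. Any other double agent is harmed with probability at most $\beta^2$. By \eqref{eq:account}, the expected value is at least
\[
\frac{\beta}{65}-1000\,(2\beta^2+\beta^2)-10^{-27}>0 .
\]
\end{itemize}

Each case contradicts our assumption. This proves Proposition~\ref{prop:step}, and with it Theorem~\ref{thm:lottery}. \qed

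\section{Proof of Theorem~\ref{thm:two}}

Let $k=2$. Take $V$ and $r$ from Lemma~\ref{lem:scarf}, together with an optimal fractional cover of $V$. Neighbors $i,j$ satisfy $d(i,j)\le r_i$ and $d(j,i)\le r_j$. So any set of pairwise neighbors is acceptable, whether or not $d$ is a metric.

\paragraph{Case 1: $\mu(V)<2$.}
Every agent of $V$ lies in support sets of total mass $1$, so any two agents share a support set. Thus $V$ is acceptable. Put $\AAA=\{V\}$.

\paragraph{Case 2: $\mu(V)=2$.}
Choose a support set $T$. The other support sets have total mass less than $2$, so any two agents of $V\setminus T$ share one of them. Thus both $T$ and $V\setminus T$ are acceptable. Put $\AAA=\{T,V\setminus T\}$.

\medskip
In both cases, \eqref{eq:partition} gives a $2$-clustering in which every $i\in V$ has loss at most $r_i$. By Lemma~\ref{lem:scarf}(i), it is in the core. \qed

\section{Outlook}

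The main remaining problem is Question~\ref{q:main} for deterministic clusterings and $k\ge3$. Our rounding statement cannot be derandomized for arbitrary tolerances. On a cycle of five agents with unit edges and unit tolerances, $\mu=5/2$, yet every cover by two sets gives some agent loss $2$. A deterministic proof along these lines would have to choose the tolerances with more care.

For lotteries, it would be good to have a substantial constant, a nontrivial lower bound, and a polynomial-time sampling algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:directed}}\label{app:directed}

\paragraph{Upper bound.}
Take $V$ and $r$ from Lemma~\ref{lem:scarf}, together with an optimal fractional cover. Build an independent set greedily, in order of nondecreasing tolerance. It has at most $\mu(V)$ members, and every $u\in V$ has a neighbor $i$ in it with $r_i\le r_u$. For all $v\in\Gamma(i)$,
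\[
d(u,v)\le d(u,i)+d(i,v)\le r_u+r_i\le2r_u .
\]
By \eqref{eq:partition} and Lemma~\ref{lem:scarf}(i), the stars of this set yield a clustering in the $2$-core.

\paragraph{Lower bound.}
Let $m=2k-1\ge7$. Place agents on $\mathbb Z_m$, with arcs $i\to i+1$ of length $1$ and $i\to i-1$ of length $2$, and use shortest-path distances. Add one agent $w$ at distance $2m$ to and from everyone else. Then $n/k=2$.

Let $\alpha<2$. In the coalition $\{i,i+1\}$, agent $i$ has loss $1$ and agent $i+1$ has loss $2$. All distances are integers. So this coalition blocks unless some cluster \emph{protects} it by giving $i$ loss at most $1$ or giving $i+1$ loss at most $3$.

The cluster of $w$ protects none of these $m$ coalitions. Every other cluster protects at most two. Indeed, if it gives some agent $i$ loss at most $1$, then it is $\{i\}$ or $\{i,i+1\}$, and it protects only $\{i-1,i\}$ and $\{i,i+1\}$. Otherwise it protects one coalition for each member of loss at most $3$. Since $m\ge7$, two agents within distance $3$ in both directions are consecutive on the cycle, so there are at most two such members.

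In total, at most $2(k-1)<m$ coalitions are protected. Hence no $k$-clustering is in the $\alpha$-core. \qed

\end{document}
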